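\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fcmi}{f\text{-}\mathrm{CMI}}

\title{An elementary proof of the functional CMI generalization bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Harutyunyan, Raginsky, Ver Steeg and
Galstyan that bounds the mean and the mean square of the generalization gap by
functional conditional mutual information. The proof splits the difference
between test and training losses into (a) a bias term, controlled by the chain
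rule for entropy, and (b) a sum of orthogonal noise terms. Both bounds follow
at once, the second with smaller constants than in the original statement. No
variational formula, exponential moment or tuning parameter is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A learning method overfits when it treats its training examples differently
from fresh ones, and in doing so it reveals something about them.
Information-theoretic generalization bounds make this observation
quantitative~\cite{russo,xu}. In the framework of Steinke and
Zakynthinou~\cite{sz}, a fair coin selects one training example from each of
$n$ pairs, and one asks how much the trained model reveals about the coins.
Harutyunyan et al.~\cite{hrvg} showed that it is enough to ask this of the
model's predictions. Their main theorem (Thm.~3.1 of~\cite{hrvg}) has two
parts: a bound on the expected gap in terms of a random subset of the pairs,
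and a bound on the expected squared gap.

The arguments known to us that give both parts proceed by a change of measure.
They replace the coins by an independent copy, estimate an exponential moment,
and return to the true distribution through the Donsker--Varadhan formula. This
is done twice. The second round is the harder one, because it requires the
exponential moment of a \emph{squared} sum.

This note works under the true distribution throughout. We look at the
predictions first, and then uncover the coins one at a time. Each coin now has
a conditional bias, and the expected sum of the squared biases is at most twice
the mutual information. Once the biases are subtracted, the remaining terms are
orthogonal (Sec.~\ref{sec:signs}). These two facts give the whole theorem
(Sec.~\ref{sec:fcmi}), and they also bear on a question left open
in~\cite{hrvg} (Sec.~\ref{sec:application}). Sec.~\ref{sec:related} compares
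the argument with the shortest earlier one and credits its ingredients.

\section{Bounds for sums of random signs}\label{sec:signs}

This section fixes notation and states the one lemma we need. Proofs are
collected in Appendix~\ref{sec:proofs}, whose first two subsections contain the
entire proof of the main theorem.

\paragraph{Preliminaries.}
Logarithms are natural, all functions are measurable, and
$\|V\|_2=(\E V^2)^{1/2}$. We write $[n]=\{1,\ldots,n\}$. For a sequence $A$,
the symbols $A_u$, $A_{<i}$, $A_{\le i}$ and $A_{-i}$ denote the entries whose
indices are in $u$, below $i$, at most $i$, and different from $i$. Let $\Psi$
take finitely many values and let $\Phi$ be an arbitrary random variable. Then
$H(\Psi\mid\Phi)=-\E\log P(\Psi\mid\Phi)$ and
$I(\Phi;\Psi)=H(\Psi)-H(\Psi\mid\Phi)$. When $\Psi$ is a sequence, taking
logarithms in $P(\Psi\mid\Phi)=\prod_i P(\Psi_i\mid\Phi,\Psi_{<i})$ gives the
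chain rule
\[
H(\Psi\mid\Phi)=\sum_i H(\Psi_i\mid\Phi,\Psi_{<i}).
\]
The main theorem needs nothing else from information theory.

\begin{lemma}\label{lemma:signs}
Let $\eps$ be uniform on $\{-1,1\}^m$, let $\Phi$ be any random variable on the
same probability space, and let $a_1,\ldots,a_m\in[-1,1]$ be functions of
$\Phi$. Then $V=\sum_{i=1}^m a_i\eps_i$ satisfies
\begin{equation}\label{eq:lemma}
|\E V|\le\sqrt{2m\,I(\Phi;\eps)}
\qquad\text{and}\qquad
\|V\|_2\le\sqrt{2m\,I(\Phi;\eps)}+\sqrt{m}.
\end{equation}
\end{lemma}

The two inequalities have one cause: $V$ lies within $L^2$ distance
$\sqrt{2m\,I(\Phi;\eps)}$ of a centered random variable with variance at most
$m$. They can also be obtained by the method of~\cite{sz}, so our contribution
is the proof.

\section{Generalization bounds with functional CMI}\label{sec:fcmi}

We adopt the setting of~\cite{hrvg}. Let $\mathcal D$ be a distribution on
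$\mathcal Z=\mathcal X\times\mathcal Y$. A learning method is a map
$f:\mathcal Z^n\times\mathcal X\times\mathcal R\to\mathcal K$, where $f(z,x,r)$
is the prediction at $x$ after training on $z$ with seed $r$. Three mutually
independent objects are drawn:
\begin{itemize}
\item an array $\tilde Z=(\tilde X,\tilde Y)\in\mathcal Z^{n\times2}$ of
i.i.d.\ examples from $\mathcal D$, with columns labeled $0$ and $1$;
\item a uniform $S\in\{0,1\}^n$, which picks the training set
$\tilde Z_S=(\tilde Z_{i,S_i})_{i\in[n]}$;
\item a seed $R\in\mathcal R$.
\end{itemize}
For a loss $\ell$ on $\mathcal K\times\mathcal Y$, let
$L_{i,b}=\ell(f(\tilde Z_S,\tilde X_{i,b},R),\tilde Y_{i,b})$. The
generalization gap is the random variable
\[
G=\E_{(X',Y')\sim\mathcal D}\,\ell\bigl(f(\tilde Z_S,X',R),Y'\bigr)
-\frac1n\sum_{i=1}^n L_{i,S_i}.
\]

\begin{definition}[Pointwise functional CMI~\cite{hrvg}]
Fix a value $\tilde z$ of $\tilde Z$, and let
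$F_i=(f(\tilde z_S,\tilde x_{i,b},R))_{b\in\{0,1\}}$ be the two predictions on
its $i$-th pair. For $u\subseteq[n]$, set
\[
\fcmi(f,\tilde z,u)=I(F_u;S_u),\qquad \fcmi(f,\tilde z)=I(F;S).
\]
\end{definition}

\begin{theorem}[Thm.~3.1 of~\cite{hrvg}, with smaller constants in the second
part]\label{thm:main}
Suppose that $\ell$ takes values in $[0,1]$. Let $m\in[n]$, and let $U$ be a
uniformly random $m$-element subset of $[n]$, independent of $(\tilde Z,S,R)$.
Then
\begin{equation}\label{eq:mean}
|\E G|\le\E_{\tilde z\sim\tilde Z,\,u\sim U}\sqrt{\frac2m\,\fcmi(f,\tilde z,u)},
\end{equation}
and
\begin{equation}\label{eq:square}
\E G^2
\le\frac1n\E_{\tilde z\sim\tilde Z}\Bigl(1+\sqrt{2\,\fcmi(f,\tilde z)}\Bigr)^2
\le\frac{4\E_{\tilde z\sim\tilde Z}\fcmi(f,\tilde z)+2}{n}.
\end{equation}
\end{theorem}

The hypotheses and the bound \eqref{eq:mean} are exactly those of~\cite{hrvg}.
In particular, $m$ is arbitrary, both expectations stay outside the square
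root, the method may be randomized, and the predictions need not be discrete.
The second bound of~\cite{hrvg} is
$\E G^2\le\frac8n(\E_{\tilde z}\fcmi(f,\tilde z)+2)$, which \eqref{eq:square}
implies.

\section{Application to information stability}\label{sec:application}

Thm.~3.2 of~\cite{hrvg} bounds the squared gap by a measure of stability:
\begin{equation}\label{eq:stability}
\E G^2\le\frac8n\Bigl(\E_{\tilde z\sim\tilde Z}\sum_{i=1}^n I(F;S_i\mid S_{-i})+2\Bigr).
\end{equation}
Its authors ask whether $F$ can be replaced by $F_i$ in the $i$-th term. Our
argument does not need the predictions on a pair until it reaches that pair, so
it allows the later predictions to be dropped.

\begin{theorem}\label{thm:directed}
If $\ell$ takes values in $[0,1]$, then
\begin{equation}\label{eq:directed}
\E G^2\le\frac1n\Bigl(4\E_{\tilde z\sim\tilde Z}\sum_{i=1}^n I(F_{\le i};S_i\mid S_{<i})+2\Bigr).
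\end{equation}
The same bound holds with $S_{-i}$ in place of $S_{<i}$.
\end{theorem}

The sum in \eqref{eq:directed} is the directed information~\cite{massey} from
the predictions to the coins. The earlier predictions, on the other hand,
cannot all be dropped.

\begin{proposition}\label{prop:example}
For every $n$ there are a data distribution and a randomized binary classifier
such that, under the 0-1 loss, $\E G^2=1$ and $I(F_i;S_i\mid S_{-i})=0$ for all
$i$ and almost all $\tilde z$. Hence \eqref{eq:stability} with $F_i$ in place
of $F$ fails for $n>16$.
\end{proposition}

\paragraph{Remark 1.}
The example relies on the seed $R$, so it does not settle the question for
deterministic methods. It is a simple relative of the parity construction
in~\cite{limitations}, which rules out squared-gap bounds based on information
about single examples.

\section{Related Work}\label{sec:related}

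The shortest earlier route to the theorem that we know is the proof by Steinke
and Zakynthinou~\cite{sz} of their CMI bounds, which carries over to
predictions and, as in~\cite{haghifam}, to subsets. In the notation of
Lemma~\ref{lemma:signs}, with $I=I(\Phi;\eps)$, it runs as follows. Form
$\bar V$ from $V$ by substituting an independent copy of $\eps$. Hoeffding's
lemma gives $\E e^{t\bar V}\le e^{mt^2/2}$, the Donsker--Varadhan formula gives
$t\E V\le I+mt^2/2$, and one optimizes over $t$. For the square, one introduces
an independent standard Gaussian $N$ and computes, for $0<\lambda<1/2$,
\[
\E e^{\lambda\bar V^2/m}=\E e^{\sqrt{2\lambda/m}\,N\bar V}
\le\E e^{\lambda N^2}=(1-2\lambda)^{-1/2}.
\]
A second use of Donsker--Varadhan and a choice of $\lambda$ then give
$\E V^2\le m(3I+2)$. The proof in~\cite{hrvg} has the same outline, but bounds
every even moment of $\bar V$ and sums a power series.
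Table~\ref{tab:comparison} lists the steps. With the best $\lambda$, the method
of~\cite{sz} gives a somewhat sharper second-moment bound than
\eqref{eq:lemma}; our gain over it is in simplicity alone.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Step & Proof in~\cite{hrvg} & Method of~\cite{sz} & This note\\
\midrule
Scalar estimate & Hoeffding's lemma & Hoeffding's lemma & binary entropy bound\\
Use of information & Donsker--Varadhan, twice & Donsker--Varadhan, twice & chain rule, once\\
Second moment & moment bounds, series & Gaussian integral & orthogonality\\
Extra randomness & copy of the coins & copy of the coins, Gaussian & none\\
Parameters to choose & two & two & none\\
\bottomrule
\end{tabular}
\caption{What each argument uses to obtain both bounds, apart from the
Cauchy--Schwarz, Jensen and triangle inequalities.}
\label{tab:comparison}
\end{table}

Later refinements of the CMI bounds~\cite{hellstrom,wang,lu} also use the
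variational formula. Chu and Raginsky~\cite{chu} replace it by a decorrelation
lemma, and Liu et al.~\cite{liu} by data processing, but both still use a
subgaussian estimate under a decoupled distribution.

The ingredients of our proof are classical. The reduction to held-out losses is
the usual symmetrization, used in~\cite{sz}, and we write it with loss
differences as Wang and Mao~\cite{wang} do. For the mean alone, proofs through
Pinsker's inequality are known~\cite{rodriguez}, and the first half of
Lemma~\ref{lemma:signs} is essentially the entropic proof of Chang's inequality
by Impagliazzo, Moore and Russell~\cite{imr}. Applying Pinsker's inequality
coordinate by coordinate along the chain rule is Marton's
idea~\cite{marton}. Our splitting is a Doob decomposition, and the bound on its
drift is a discrete counterpart of F\"ollmer's identity between entropy and
drift energy (see~\cite{lehec}). What we add is the observation that, when the
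predictions are revealed first, this decomposition yields the squared-gap bound
together with the bound on the mean. We have not seen it used for this purpose.

Finally, two other works take a sequential view of generalization. Lugosi and
Neu~\cite{lugosi} write the gap as the regret of an online learner plus a
martingale. Their filtration does not contain the trained model, and their
information bounds come from a regret analysis of exponential weights. Futami
and Fujisawa~\cite{futami} use the Donsker--Varadhan formula to bound expected
gaps in sequential decision problems by sums resembling directed information.

\begin{thebibliography}{99}
\small

\bibitem{chu} Y.~Chu and M.~Raginsky. A unified framework for
information-theoretic generalization bounds. arXiv:2305.11042, 2023.

\bibitem{futami} F.~Futami and M.~Fujisawa. Information-theoretic
generalization bounds for sequential decision making. arXiv:2605.12190, 2026.

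\bibitem{haghifam} M.~Haghifam, J.~Negrea, A.~Khisti, D.~M. Roy, and G.~K.
Dziugaite. Sharpened generalization bounds based on conditional mutual
information and an application to noisy, iterative algorithms.
\emph{NeurIPS}, 2020. arXiv:2004.12983.

\bibitem{hrvg} H.~Harutyunyan, M.~Raginsky, G.~Ver Steeg, and A.~Galstyan.
Information-theoretic generalization bounds for black-box learning algorithms.
\emph{NeurIPS}, 2021. arXiv:2110.01584.

\bibitem{limitations} H.~Harutyunyan, G.~Ver Steeg, and A.~Galstyan. Formal
limitations of sample-wise information-theoretic generalization bounds.
arXiv:2205.06915, 2022.

\bibitem{hellstrom} F.~Hellstr\"om and G.~Durisi. A new family of
generalization bounds using samplewise evaluated CMI. \emph{NeurIPS}, 2022.
arXiv:2210.06422.

\bibitem{imr} R.~Impagliazzo, C.~Moore, and A.~Russell. An entropic proof of
Chang's inequality. \emph{SIAM J. Discrete Math.}, 2014. arXiv:1205.0263.

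\bibitem{lehec} J.~Lehec. Representation formula for the entropy and functional
inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49(3), 2013.

\bibitem{liu} Y.~Liu, Y.~Fan, and D.~G\"und\"uz. Tighter information-theoretic
generalization bounds via a novel class of change of measure inequalities.
arXiv:2602.07999, 2026.

\bibitem{lu} Y.~Lu, M.~Frey, M.~Kuijper, and J.~Zhu. On unified and sharpened
CMI bounds for generalization errors. arXiv:2605.21056, 2026.

\bibitem{lugosi} G.~Lugosi and G.~Neu. Online-to-PAC conversions:
Generalization bounds via regret analysis. arXiv:2305.19674, 2023.

\bibitem{marton} K.~Marton. A simple proof of the blowing-up lemma.
\emph{IEEE Trans. Inform. Theory}, 32(3), 1986.

\bibitem{massey} J.~L. Massey. Causality, feedback and directed information.
\emph{Proc. ISITA}, 1990.

\bibitem{rodriguez} B.~Rodr\'iguez-G\'alvez, G.~Bassi, R.~Thobaben, and
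M.~Skoglund. Tighter expected generalization error bounds via Wasserstein
distance. \emph{NeurIPS}, 2021. arXiv:2101.09315.

\bibitem{russo} D.~Russo and J.~Zou. How much does your data exploration
overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform.
Theory}, 66(1), 2020.

\bibitem{sz} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via
conditional mutual information. \emph{COLT}, 2020. arXiv:2001.09122.

\bibitem{wang} Z.~Wang and Y.~Mao. Tighter information-theoretic generalization
bounds from supersamples. \emph{ICML}, 2023. arXiv:2302.02432.

\bibitem{xu} A.~Xu and M.~Raginsky. Information-theoretic analysis of
generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
arXiv:1705.07809.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lemma:signs}}\label{sec:proof-lemma}

Let $\mu_i=\E[\eps_i\mid\Phi,\eps_{<i}]$, and split $V$ into bias and noise:
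\begin{equation}\label{eq:split}
V=\underbrace{\sum_{i} a_i\mu_i}_{B}
+\underbrace{\sum_{i} a_i(\eps_i-\mu_i)}_{M}.
\end{equation}

\paragraph{Bounding the bias.}
Let $h(t)$ be the entropy of a random sign with mean $t$. It is continuous on
$[-1,1]$, with $h(0)=\log2$, $h'(0)=0$ and $h''(t)=-1/(1-t^2)\le-1$ in the
interior. Hence $h(t)\le\log2-t^2/2$, and
\begin{align*}
I(\Phi;\eps)&=\sum_i\bigl(\log2-\E h(\mu_i)\bigr)&&\text{(chain rule)}\\
&\ge\frac12\sum_i\E\mu_i^2\;\ge\;\frac{\E B^2}{2m}
&&\text{(Cauchy--Schwarz and $|a_i|\le1$).}
\end{align*}

\paragraph{Bounding the noise.}
Given $(\Phi,\eps_{<i})$, the $i$-th term of $M$ has mean zero and variance
$a_i^2(1-\mu_i^2)\le1$, while all earlier terms are determined. The terms are
therefore centered and orthogonal, so $\E M=0$ and $\E M^2\le m$.

\medskip
Now $|\E V|=|\E B|\le\|B\|_2$ and $\|V\|_2\le\|B\|_2+\|M\|_2$ give
\eqref{eq:lemma}.\qed

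\subsection{Proof of Thm.~\ref{thm:main}}\label{sec:proof-main}

Put $\eps_i=(-1)^{S_i}$, $a_i=L_{i,1}-L_{i,0}\in[-1,1]$ and
$V_u=\sum_{i\in u}a_i\eps_i$. Then $a_i\eps_i=L_{i,1-S_i}-L_{i,S_i}$ is the
held-out loss minus the training loss in pair $i$. Given $(\tilde Z_S,S,R)$,
each held-out example has law $\mathcal D$. Also, each $i$ belongs to $U$ with
probability $m/n$. Thus
\begin{equation}\label{eq:symmetrize}
G=\E\Bigl[\frac{V_{[n]}}{n}\Bigm|\tilde Z_S,S,R\Bigr]
\qquad\text{and}\qquad
\frac{V_{[n]}}{n}=\E_{u\sim U}\frac{V_u}{m}.
\end{equation}

Fix $u$ and $\tilde Z=\tilde z$, which leaves the law of $(S,R)$ unchanged. The
labels are now constants, so $a_i$ is a function of $F_i$. Hence
Lemma~\ref{lemma:signs} applies to $V_u$ with $\Phi=F_u$, and
$I(F_u;\eps_u)=\fcmi(f,\tilde z,u)$. By \eqref{eq:symmetrize}, Jensen's
inequality and the lemma,
\begin{align*}
|\E G|&\le\E_{\tilde z,u}\frac{|\E_{S,R}V_u|}{m}
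\le\E_{\tilde z,u}\sqrt{\frac2m\,\fcmi(f,\tilde z,u)},\\
\E G^2&\le\E_{\tilde z}\frac{\E_{S,R}V_{[n]}^2}{n^2}
\le\frac1n\E_{\tilde z}\Bigl(1+\sqrt{2\,\fcmi(f,\tilde z)}\Bigr)^2.
\end{align*}
The last inequality of \eqref{eq:square} is $(1+t)^2\le2+2t^2$.\qed

\subsection{Proof of Thm.~\ref{thm:directed}}

Fix $\tilde z$ and take $a_i,\eps_i$ from Appendix~\ref{sec:proof-main}. Split
$V_{[n]}=B+M$ as in \eqref{eq:split}, this time with
$\mu_i=\E[\eps_i\mid F_{\le i},S_{<i}]$. The pair $(F_{\le i},S_{<i})$ still
determines $a_i$ and all earlier terms of $M$, so $\E M^2\le n$ as before.
Since $H(S_i\mid S_{<i})=\log2$,
\[
I(F_{\le i};S_i\mid S_{<i})=\log2-H(S_i\mid F_{\le i},S_{<i})
=\log2-\E h(\mu_i)\ge\tfrac12\E\mu_i^2.
\]
Together with $B^2\le n\sum_i\mu_i^2$, this yields
\[
\E_{S,R}V_{[n]}^2\le2\E B^2+2\E M^2
\le4n\sum_{i=1}^n I(F_{\le i};S_i\mid S_{<i})+2n.
\]
Averaging over $\tilde z$ and using $\E G^2\le\E V_{[n]}^2/n^2$ proves
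\eqref{eq:directed}. For the last claim, conditioning does not increase entropy
and $H(S_i\mid S_{-i})=\log2$, so
\[
I(F_{\le i};S_i\mid S_{<i})\le\log2-H(S_i\mid F_{\le i},S_{-i})
=I(F_{\le i};S_i\mid S_{-i}).
\]
Substituting this into \eqref{eq:directed} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:example}}

Let inputs be uniform on $[0,1]$, let every label be $0$, and let $R$ be a fair
bit. With $\oplus$ denoting addition modulo $2$, define
\[
f(z,x,r)=r\oplus\mathbf 1\{x\text{ is one of the inputs in }z\}.
\]
The population risk is $R$ and the empirical risk is $1-R$, so $G^2=1$. Almost
every $\tilde z$ has $2n$ distinct inputs, and then
$F_i=(R\oplus S_i\oplus1,\;R\oplus S_i)$. Whatever the value of $S$, this pair
is uniform on $\{(0,1),(1,0)\}$. Thus $F_i$ is independent of $S$, and
$I(F_i;S_i\mid S_{-i})=0$.\qed

\end{document}
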